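\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\im}{\mathrm{i}}

\title{Nearly efficient estimators that are Gaussian in total variation under high-dimensional linear and generalized linear restrictions on outcome means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model restricts only the conditional mean of an outcome, its semiparametric efficiency bound is that of a regression with Gaussian errors. This fact concerns regular estimators of finitely many smooth estimands. We prove a finite-sample counterpart that covers every decision problem with bounded loss. Suppose the mean lies in a linear space, the errors are independent and sub-exponential with unknown and possibly different laws, and upper bounds on their variances are known. If all leverages are below a negative power of $\log N$, which permits dimension $N/\mathrm{polylog}(N)$, an explicit randomized estimator is within polynomially small total variation distance of a normal law centered at the truth. Its covariance is $1+\epsilon$ times the generalized least squares covariance computed from the variance bounds. The conclusion fails for some designs with leverage of order $1/\log N$. We prove analogous results for averages of bounded vectors with unknown covariance, and for generalized linear means with sub-Gaussian features, a nondegenerate analytic link such as the logit, and a preliminary estimate of polylogarithmic accuracy. In these settings, procedures for combining experimental and observational data keep the guarantees derived for them under exact normality, at the cost of the factor $1+\epsilon$ in variance.
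\end{abstract}

\section{Introduction}

Let $W_i=(Y_i,R_i)$, $i=1,\dots,N$, be independent observations of a scalar outcome and covariates. Suppose the outcome mean function $m(r)=\E[Y\mid R=r]$ belongs to a known class $\cm$, while the law of $Y$ given $R$ is otherwise unspecified. Li (2024) characterizes semiparametric efficiency in such models, and shows that many assumptions used to fuse a randomized trial with a biased observational study have this form. The resulting bounds involve the error law only through its conditional variance. They are the bounds one would get by pretending that the errors were Gaussian.

How far can this pretense be taken? Efficiency bounds address regular estimators of a fixed number of smooth estimands. Analysts of fused data also estimate whole treatment effect functions, search over subgroups, test for bias before pooling, and shrink one source toward the other. Li (2024) closes by asking for a better understanding of non-regular procedures. Such procedures are often analyzed in a model where the estimates are exactly normal with known covariance (e.g., Green and Strawderman, 1991). To transfer all such analyses at once, one needs an estimator whose \emph{entire law} is close in total variation to the normal law given by the efficiency bound.

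The usual estimators do not provide this in high dimension. Least squares with $p$ coefficients can be nearly singular to its normal approximation once $p\gg\sqrt N$, even after smoothing by Gaussian noise (Section~\ref{sec:insights}). For a curved class, a one-step estimator typically also has a bias of order $p/N$, which dominates its standard error at the same point. This is the familiar $N^{-1/4}$ requirement on first-stage estimates, which appears in Lemma~1 of Li (2024) through the approximate tangency and product rate conditions.

We show that both obstacles can be removed, up to $p=N/\mathrm{polylog}(N)$, by giving up a factor $1+\epsilon$ in variance. Section~\ref{sec:main} contains the main results. Theorem~\ref{thm:linear} treats linear restrictions. It needs variance bounds and a tail condition, and asks nothing of the design except small leverages. Theorem~\ref{thm:link} treats generalized linear restrictions with sub-Gaussian features, given a rough preliminary estimate. Section~\ref{sec:construct} builds the estimators, Section~\ref{sec:specific} applies them to data fusion, and Section~\ref{sec:discussion} discusses related work.

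\subsection{Examples}

We follow three of the models studied by Li (2024), now with many covariates.

\begin{example}[Restricted moment model]\label{ex:rmm}
Here $m(r)=g(\psi(r)^\top\beta)$ for a known feature map $\psi$ into $\real^p$ and a known inverse link $g$. The efficiency bound for $\beta$ is the inverse of $\E[g'(\psi^\top\beta)^2\psi\psi^\top/\mathrm{Var}(Y\mid R)]$ (Chamberlain, 1987).
\end{example}

In the other two examples $R=(S,Z,X)$, where $S=1$ marks the trial, $Z$ is the treatment, and $\phi(X)$ is a long vector of covariate features.

\begin{example}[Linear confounding bias; Kallus et al., 2018]\label{ex:conf}
Take $m(s,z,x)=\phi(x)^\top(\beta_1+s\beta_2+z\beta_3+z(1-s)\beta_4)$. The conditional treatment effect is $\phi^\top\beta_3$ and the confounding function is $\phi^\top\beta_4$. The vector $\beta_4$ is restricted to a known subspace, or more generally to any known set.
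\end{example}

\begin{example}[Outcome-mediated selection bias; Guo et al., 2022]\label{ex:sel}
For binary $Y$, selection on the outcome leaves conditional odds ratios equal in the two datasets. A model with this property is $\mathrm{logit}\,m(s,z,x)=\phi(x)^\top(\beta_1+s\beta_2+z\beta_3)$.
\end{example}

\section{Finite-sample efficiency}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the Loewner order, and $v^{\otimes2}=vv^\top$. Total variation is $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and a random vector in this expression stands for its law. Throughout, $\epsilon,\delta\in(0,1]$ are chosen by the analyst and
\[
L=\log(eN/\delta).
\]
Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

\subsection{Linear restrictions}

The following standardized form covers both regression and averages of influence functions.

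\begin{assumption}\label{as:linear}
The random vectors $U_1,\dots,U_N\in\real^p$ are independent. For known positive semidefinite matrices $A_i$ with $\sum_iA_i=I$ and $\tr A_i\le h$, and an unknown $\beta\in\real^p$,
\[
\E U_i=A_i\beta,\qquad C_i:=\cov(U_i)\preceq A_i .
\]
A matrix $\Sigma$ with $\sum_iC_i\preceq\Sigma\preceq I$ is known. The choice $\Sigma=I$ is always allowed.
\end{assumption}

For a linear model with $\mathrm{Var}(Y_i\mid R_i)\le V_i$, condition on the covariates and orthonormalize the columns of the matrix with rows $\psi(R_i)^\top/\sqrt{V_i}$. If $u_i^\top$ are the resulting rows, take $U_i=u_iY_i/\sqrt{V_i}$ and $A_i=u_i^{\otimes2}$. Then $h$ can be taken to be the largest weighted leverage, which is of order $p/N$ in a balanced design. When the $V_i$ are the true variances, $I$ is the generalized least squares covariance, the conditional version of the bound in Example~\ref{ex:rmm}.

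Tails enter through the quantity
\[
t(B)=\sum_{i=1}^N\E\big[(\xi_i/B)\mathbf 1\{\xi_i>B\}\big],\qquad \xi_i=|U_i-A_i\beta|/\sqrt h .
\]

\begin{theorem}\label{thm:linear}
Suppose Assumption~\ref{as:linear} holds, $B\ge1$, and
\begin{equation}\label{eq:lev}
h\le\frac{c\,\epsilon^6}{L^7(B^2+L)} .
\end{equation}
Then the randomized estimator $\tilde\beta$ of Section~\ref{sec:construct}, which uses only the data and $(A_i)_i,\Sigma,h,B,\epsilon,\delta$, satisfies
\[
\TV\big(\tilde\beta,\ \cn(\beta,\Sigma+\epsilon I)\big)\le\delta+3t(B).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:linear}.\end{proof}

There is no bound on $|\beta|$. The errors may be discrete or skewed, and each may have its own law depending on $\beta$.

The theorem lets us replace the data by a Gaussian dataset. Condition on the covariates, and suppose that for known $V_i>0$ and $\kappa\ge2$ the errors $\varepsilon_i=(Y_i-m(R_i))/\sqrt{V_i}$ are independent with
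\begin{equation}\label{eq:errors}
\E\varepsilon_i=0,\qquad \E\varepsilon_i^2\le1,\qquad \E e^{|\varepsilon_i|/\kappa}\le2 .
\end{equation}
Let $\mathcal L$ be a linear space of functions with largest weighted leverage $h$, and put
\[
\mathrm{dist}(m)^2=\min_{f\in\mathcal L}\sum_i\{m(R_i)-f(R_i)\}^2/V_i .
\]

\begin{corollary}\label{cor:all}
If $h\le c\epsilon^6/(\kappa^2L^9)$, there is a randomized map $(Y_i)_i\mapsto\tilde Y\in\real^N$ such that, for every $m$ and all error laws satisfying \eqref{eq:errors},
\[
\TV\Big(\tilde Y,\ \bigotimes_i\cn\big(m(R_i),(1+\epsilon)V_i\big)\Big)\le\delta+2\,\mathrm{dist}(m)/\sqrt\epsilon .
\]
Consequently, take any class $\cm$, any action space, and any loss in $[0,1]$ that depends on the action and $m$. Let $\mathfrak R$ be the minimax risk over $m\in\cm$ and all errors satisfying \eqref{eq:errors}. Let $\mathfrak R^G(v)$ be the minimax risk when $\varepsilon_i\sim\cn(0,v)$. Then
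\[
\mathfrak R^G(1)\le\mathfrak R\le\mathfrak R^G(1+\epsilon)+\delta+2\sup_{m\in\cm}\mathrm{dist}(m)/\sqrt\epsilon .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

This is a Gauss--Markov theorem for all decision problems: up to the factor $1+\epsilon$, Gaussian errors are least favorable. A single map serves every loss and every $\cm\subseteq\mathcal L$, whether or not $\cm$ has a linear tangent space. If the $V_i$ are estimated on a separate sample, the corollary applies conditionally, on the event that its hypotheses hold.

\subsection{Restrictions with a nonlinear link}

With a nonlinear link, the possible mean vectors need not be close to any linear space of small leverage, so a further argument is needed. Write $\psi_i=\psi(R_i)$.

\begin{assumption}\label{as:link}
The $W_i$ are i.i.d.\ and $m(r)=g(\psi(r)^\top\beta)$. For a known $\kappa\ge2$:
\begin{enumerate}
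\item[(a)] $\E\psi_1^{\otimes2}\succeq I/\kappa$, and $\E\exp\{(v^\top\psi_1)^2/\kappa^2\}\le2$ for all unit vectors $v$.
\item[(b)] $g'(t)=\int e^{\im tw}\nu(dw)$ for a complex measure with $\int e^{|w|/\kappa}|\nu|(dw)\le\kappa$, and $g'(\psi_1^\top\beta)\ge1/\kappa$ almost surely.
\item[(c)] $\E[e^{|Y-m(R)|/\kappa}\mid R]\le2$ and $\mathrm{Var}(Y\mid R)\le V(R,\psi(R)^\top\beta)$. The function $V$ is known, takes values in $[1/\kappa,\kappa]$, and is $\kappa$-Lipschitz in its second argument.
\end{enumerate}
\end{assumption}

The integral condition in (b) holds for the logit and probit links once $\kappa$ is large enough. Define
\[
\cj(b)=\sum_{i=1}^N\frac{g'(\psi_i^\top b)^2}{V(R_i,\psi_i^\top b)}\,\psi_i^{\otimes2}.
\]
When the variance bound in (c) is an equality, $\{\E\cj(\beta)\}^{-1}$ is the efficiency bound divided by $N$.

\begin{theorem}\label{thm:link}
There is $c=c(\kappa)>0$ with the following property. Suppose Assumption~\ref{as:link} holds, and
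\[
p/N\le c\,\epsilon^7/L^{14},\qquad |b_0-\beta|\le c\,(\epsilon/L)^2
\]
for a given nonrandom vector $b_0$. Then there is a randomized estimator $\tilde\beta$, using only the data and $b_0,\psi,g,V,\kappa,\epsilon,\delta$, such that
\[
\E\,\TV\Big(\mathrm{Law}(\tilde\beta\mid R_1,\dots,R_N),\ \cn\big(\beta,(1+\epsilon)\cj(b_0)^{-1}\big)\Big)\le\delta ,
\]
where the distance is read as $1$ if $\cj(b_0)$ is singular. Moreover, $(1-\epsilon)\E\cj(\beta)\preceq\cj(b_0)\preceq(1+\epsilon)\E\cj(\beta)$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:link}.\end{proof}

The vector $b_0$ may come from an independent sample. For fixed $\epsilon$ and polynomially small $\delta$, its error need only be a small multiple of $(\log N)^{-2}$, in place of $o(N^{-1/4})$.

\subsection{Additional insights}\label{sec:insights}

Adding Gaussian noise to least squares does not give Theorem~\ref{thm:linear}. Consider a one-way layout with $p$ cells of $k=N/p$ observations, and i.i.d.\ bounded errors with variance one and nonzero third moment. Let $\zeta_j$ be the standardized error of the $j$th cell mean plus independent $\cn(0,\epsilon)$ noise. Then $\sum_j\zeta_j^3$ has mean of order $p/\sqrt k$ and standard deviation $O(\sqrt p)$. By Chebyshev's inequality, the distance of $\zeta$ from $\cn(0,(1+\epsilon)I)$ tends to one when $p^2/N\to\infty$.

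The same design shows that \eqref{eq:lev} is sharp up to the power of the logarithm.

\begin{proposition}\label{prop:sharp}
Consider $p$ cells with means $\mu\in\real^p$ and $k=\lceil0.3\log p\rceil$ observations each, so that $h=1/k\asymp1/\log N$. For any randomized estimators $\tilde\mu$,
\[
\sup\,\TV\big(\tilde\mu,\cn(\mu,2I/k)\big)\to1\qquad(p\to\infty).
\]
The supremum is over $\mu$ and independent mean-zero errors that have variance at most $1$ and are bounded by $4$.
\end{proposition}
\begin{proof}
Draw a cell $j$ uniformly and let all its outcomes equal $4$. In the other cells let each outcome be $4$ with probability $1/17$ and $-1/4$ otherwise, which gives mean $0$ and variance $1$. The posterior of $j$ is uniform on the cells containing only $4$'s. The number of such cells diverges in probability, because $p\,17^{-k}\to\infty$. So every rule finds $j$ with probability $o(1)$. Under $\cn(\mu,2I/k)$, coordinate $j$ is $4+o_p(1)$, and the maximum of the others is at most $\sqrt{4/0.3}+o_p(1)$. Since $\sqrt{4/0.3}<4$, the largest coordinate identifies $j$ with probability tending to one.
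\end{proof}

\section{Constructing the estimators}\label{sec:construct}

The basic operation improves a crude Gaussian estimate to a precise one. Let $G\sim\cn(\mu,\Lambda)$, and let $z$ be a random vector with $\E z^{\otimes2}=\Lambda$. Suppose $G$, $z$ and an observation $U$ are independent, and put $\Delta=U-G$ and $e=\E U-\mu$. For every $\xi\in\real^p$,
\begin{equation}\label{eq:key}
\E\Big[\{1+\im\xi^\top\Delta-(\xi^\top z)^2\}\exp\big(\im\xi^\top G+\tfrac12\xi^\top\Lambda\xi\big)\Big]=(1+\im\xi^\top e)\exp(\im\xi^\top\mu).
\end{equation}
To see this, note that $\chi=\xi^\top(G-\mu)$ has variance $v=\xi^\top\Lambda\xi$ and $\E[-\im\chi\exp(\im\chi+v/2)]=v$. This cancels $\E(\xi^\top z)^2$.

When $e=0$, the right side of \eqref{eq:key} is the characteristic function of a point mass at $\E U$, whatever the law of $U$. The integrand is not a characteristic function. To second order in $\xi$, however, it looks like that of a normal law centered at $U$ with covariance $-(\Lambda+\Delta^{\otimes2}-2z^{\otimes2})$.

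Such negative covariances cannot be realized one observation at a time. Their sum concentrates when leverages are small, so the sum can be subtracted from the covariance of a single Gaussian vector added at the end. The terms of order three and higher are produced by rare, large multipliers that cost little variance.

Let $\varphi_K$ be the density of $\cn(0,KI_2)$. Define the signed density
\[
q=(1-\partial_1+\partial_2^2)\varphi_K,
\]
and let $q_0$ be the density of $\cn((1,0),\mathrm{diag}(K-1,K+2))$.

\begin{lemma}\label{lem:mult}
Let $\eta\in(0,1]$, $K=C_0L^3/\eta^2$ and $\theta=\eta/K$, where $C_0\ge10$ is a sufficiently large absolute constant. Then $q-(1-\theta)q_0>0$ on the square $[-4\sqrt{KL},4\sqrt{KL}]^2$. If $f$ is the probability density on that square proportional to this difference, then
\[
\|(1-\theta)q_0+\theta f-q\|_{L^1}\le Ce^{-5L}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:lemmas}.\end{proof}

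Define multipliers $(\omega,\omega',\upsilon,\upsilon')$ as follows. With probability $1-\theta$ they equal $(1,0,1,-2)$. Otherwise $\upsilon=\upsilon'=K$ and $(\omega,\omega')\sim f$. Thus the mixture
\begin{equation}\label{eq:mix}
\E\,\cn\big((\omega,\omega'),\mathrm{diag}(K-\upsilon,K-\upsilon')\big)\quad\text{has density}\quad(1-\theta)q_0+\theta f .
\end{equation}

Now take mutually independent $U_i$ and $G_i\sim\cn(\mu_i,\Lambda_i)$, $i=1,\dots,n$, with known $\Lambda_i$. Independently draw multipliers for each $i$, and vectors $z_i$ with $\E z_i^{\otimes2}=\Lambda_i$ and $|z_i|^2=\tr\Lambda_i$. One can obtain $z_i$ by summing the eigenvectors of $\Lambda_i$ with random signs, each scaled by the square root of its eigenvalue. Put $\Delta_i=U_i-G_i$ and $\bar\Delta_i=\Delta_i\mathbf 1\{|\Delta_i|\le\rho\}$ for a truncation level $\rho$. Given a target covariance $\Omega$, the \emph{adjusted sum} is
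\begin{equation}\label{eq:T}
T=\sum_i(G_i+\omega_i\bar\Delta_i+\omega_i'z_i)+\cn\Big(0,\ \Omega-\sum_iD_i\Big),\qquad
D_i=\Lambda_i+\upsilon_i\bar\Delta_i^{\otimes2}+\upsilon_i'z_i^{\otimes2}.
\end{equation}
The last term is drawn conditionally on everything else. Here and below, a procedure returns zero if one of its steps cannot be carried out, for instance because a covariance is not positive semidefinite. For most $i$ the summand in \eqref{eq:T} is just $U_i$.

\begin{lemma}\label{lem:step}
Let $e_i=\E U_i-\mu_i$ and $C_i=\cov(U_i)$. Suppose that for some $a>0$,
\begin{enumerate}
\item[(i)] $\sum_i(C_i+e_i^{\otimes2}+\Lambda_i)\preceq aI$;
\item[(ii)] $\Omega\succeq\sum_i(C_i+e_i^{\otimes2})+6\eta aI$;
\item[(iii)] $\max_i\max(|e_i|^2,\tr\Lambda_i)\le\rho^2\le\eta a/(60KL)$.
\end{enumerate}
Let $T^\circ=\sum_i(\mu_i+\omega_ie_i)+\cn(0,\Omega-\sum_i\upsilon_ie_i^{\otimes2})$. Then
\[
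\TV(T,T^\circ)\le Cnp\,e^{-5L}+3\sum_i\E\big[(|\Delta_i|/\rho)\mathbf 1\{|\Delta_i|>\rho\}\big].
\]
In particular, if all $e_i$ vanish, the same bound holds for the distance from $T$ to $\cn(\sum_i\mu_i,\Omega)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lemmas}.\end{proof}

The inputs $G_i$ are obtained from one Gaussian estimate. If $T'\sim\cn(b,\sigma^2I)$ and $M^\top M\preceq I$, then
\begin{equation}\label{eq:clone}
MT'+\cn\big(0,\sigma^2(I-MM^\top)\big)\sim\cn(Mb,\sigma^2I).
\end{equation}
Suppose $\sum_{i\in\ci}A_i\preceq\bar\alpha I$. Let $M$ stack the blocks $(A_i/\bar\alpha)^{1/2}$, and multiply the $i$th block of \eqref{eq:clone} by $(\bar\alpha A_i)^{1/2}$. This yields independent
\begin{equation}\label{eq:G}
G_i\sim\cn(A_ib,s^2A_i),\quad i\in\ci,\qquad s^2=\bar\alpha\sigma^2 .
\end{equation}

We can now define the estimator of Theorem~\ref{thm:linear}. It starts from an estimate so noisy that it is automatically close to Gaussian, halves the variance repeatedly on small folds, and spends most of the data in the last round. Put
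\[
J=\lceil3L\rceil,\qquad \alpha=\frac{\epsilon}{16(J+1)},\qquad \sigma_k^2=\frac{2^{J-k+2}}\alpha .
\]
Partition the indices into folds $\ci_0,\dots,\ci_{J+1}$ such that $A_{(k)}=\sum_{i\in\ci_k}A_i$ satisfies
\begin{equation}\label{eq:folds}
(\alpha/2)I\preceq A_{(k)}\preceq2\alpha I,\qquad k=0,\dots,J .
\end{equation}
A random partition has this property with high probability, and it can be checked without looking at the $U_i$.
\begin{enumerate}
\item Set $T_0=A_{(0)}^{-1}\sum_{i\in\ci_0}U_i+\cn(0,\sigma_0^2I)$.
\item For $k=1,\dots,J$, apply \eqref{eq:G} to $T_{k-1}$ on $\ci_k$ with $\sigma=\sigma_{k-1}$ and $\bar\alpha=2\alpha$. Form \eqref{eq:T} with $\Omega=\sigma_k^2A_{(k)}^2$ and $\eta=1/768$. Set $T_k=A_{(k)}^{-1}T$.
\item Apply \eqref{eq:G} to $T_J$ on $\ci_{J+1}$ with $\sigma=\sigma_J$ and $\bar\alpha=1$. Form \eqref{eq:T} with $\Omega=A_{(J+1)}(\Sigma+\epsilon I)A_{(J+1)}$ and $\eta=\epsilon\alpha/96$. Return $\tilde\beta=A_{(J+1)}^{-1}T$.
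\end{enumerate}
In every round the truncation level is given by $\rho^2=144\,hs^2(B^2+L)$.

The estimator of Theorem~\ref{thm:link} has one more ingredient. For a sparse random subset of the observations, \eqref{eq:clone} supplies precise Gaussian estimates of the linear predictor. These give nearly unbiased estimates, with small variance, of the remainder in the linearization of $g$. After the remainder is subtracted, each use of Lemma~\ref{lem:step} halves the non-Gaussian part of the error. Appendix~\ref{app:link} gives the details.

\section{Some specific estimators for data fusion}\label{sec:specific}

In Example~\ref{ex:conf}, let $\mathcal L$ be the space in which $\beta_4$ is unrestricted. Under \eqref{eq:errors} and the leverage condition, Corollary~\ref{cor:all} turns the fused data into a Gaussian regression with the same coefficients. Pretest, shrinkage and sparse-bias estimators computed from $\tilde Y$ therefore have their normal-theory risks at variances $(1+\epsilon)V_i$, to within $\delta$ for any loss in $[0,1]$. This holds at every $\beta_4$, including values that violate the analyst's restriction.

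In Example~\ref{ex:sel}, suppose the features satisfy Assumption~\ref{as:link}(a) and the outcome probabilities are bounded away from zero and one. The rest of Assumption~\ref{as:link} then holds for large $\kappa$, with $\nu(dw)=w\,dw/\{2\sinh(\pi w)\}$ and $V(r,t)=\max\{g'(t),1/\kappa\}$. Given the preliminary estimate, Theorem~\ref{thm:link} yields a nearly efficient estimator of all coefficients jointly, Gaussian up to distance $\delta$.

For infinite-dimensional classes we can work with influence function values directly. Their covariance need not be known.

\begin{corollary}\label{cor:mean}
Let $F_1,\dots,F_N\in\real^p$ be i.i.d.\ with unknown mean $\mu$ and unknown nonsingular covariance $\Sigma_F$. Suppose $|\Sigma_F^{-1/2}(F_1-\mu)|\le B\sqrt p$ almost surely for a known $B\ge1$, and $p/N\le c\epsilon^6/\{L^7(B^2+L)\}$. Then there are randomized estimators $(\tilde\mu,\hat\Sigma)$ such that, with probability at least $1-\delta$,
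\[
\Sigma_F\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma_F
\quad\text{and}\quad
\TV\big(\mathrm{Law}(\tilde\mu\mid\hat\Sigma),\ \cn(\mu,\hat\Sigma/N)\big)\le\delta .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Suppose $\tau\in\real^p$ collects many subgroup effects and the nuisance functions are fit on a separate sample. Conditionally on that sample, a one-step estimator averages i.i.d.\ vectors $F_i$ with mean $\tau+b$, where $b$ is the usual second-order remainder. If these vectors satisfy the hypotheses of Corollary~\ref{cor:mean}, the distance to $\cn(\tau,\hat\Sigma/N)$ is at most $\delta+\sqrt N|\Sigma_F^{-1/2}b|$ on the event in the corollary. The corollary does not reduce $b$.

Total variation bounds also allow the estimand to be chosen after looking at the data. Let $\tilde\beta$ be within $\delta$ of $\cn(\beta,\Omega)$ for a known $\Omega$. Draw $\chi\sim\cn(0,\Omega)$ and fix $\lambda>0$. Under exact normality, $\tilde\beta+\chi/\sqrt\lambda$ and $\tilde\beta-\sqrt\lambda\chi$ are independent (Rasines and Young, 2023). Hence a contrast may be selected from the first vector by an arbitrary rule, and the usual normal interval based on the second undercovers by at most $\delta$.

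\section{Discussion}\label{sec:discussion}

Huber (1973) showed that vanishing leverage makes each least squares contrast asymptotically normal. Theorem~\ref{thm:linear} shows that a polylogarithmic strengthening of his condition gives normality of the whole vector in total variation, for a randomized estimator with slightly larger variance.

Central limit theorems for unmodified sums need either fewer dimensions or fewer events. For standardized summands of norm $O(\sqrt p)$, the error is $O(p^{7/4}/\sqrt N)$ over convex sets (Bentkus, 2003) and $O(p\log N/\sqrt N)$ in Wasserstein distance (Zhai, 2018). Chernozhukov et al.\ (2017) allow $p\gg N$, but for rectangles and related sets. For nonlinear models, Portnoy (1988) obtains normal limits under conditions such as $p^2/N\to0$. Koltchinskii (2022) reduces bias for smooth functionals in higher dimension, given an estimator that admits a suitable Gaussian approximation.

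Corollary~\ref{cor:all} is closest in aim to the theory of asymptotic equivalence, which includes Brown and Low (1996), Rei\ss\ (2008) and, for additive models, Jirak et al.\ (2026). Grama and Nussbaum (2002) allow non-Gaussian observations from a known family. Brown et al.\ (2008) handle unknown identically distributed errors on a grid by taking medians of bins. These results concern smooth functions. Our linear result uses no smoothness, replication or binning. It does not assert equivalence at equal noise levels: when $\epsilon\sqrt p$ is large, the factor $1+\epsilon$ cannot be absorbed into the total variation error.

Several ingredients of the proofs are borrowed. Multiplying residuals by variables with prescribed moments is the idea of the wild bootstrap (Wu, 1986; Mammen, 1993), used here to cancel cumulants instead of reproducing them. Removing bias with Gaussian noise of negative variance is standard in measurement error models (Stefanski, 1989). Lou et al.\ (2024) build reductions between known noise families from signed kernels, and \eqref{eq:clone} is the Gaussian cloning device used by Brennan et al.\ (2018). Lemma~\ref{lem:step} uses Lindeberg's replacement method. What we believe to be new is the realization of one signed kernel per observation through a covariance shared by all observations.

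Our results have limitations. The estimators are randomized, and the constants and logarithmic powers are large, so the theorems do not show that the construction works well at moderate $N$. The exact leverage threshold lies between Proposition~\ref{prop:sharp} and \eqref{eq:lev} and remains open. Theorem~\ref{thm:link} does not cover localized bases such as splines, whose sub-Gaussian constants grow with $p$.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $X_i$ are independent centered symmetric $p\times p$ matrices with $\|X_i\|\le b$ and $\|\sum_i\E X_i^2\|\le v$, then
\begin{equation}\label{eq:bern}
\Pr\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big\}\le p\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\end{equation}
We also use two standard Gaussian facts. First, $\TV(\cn(b,\Omega),\cn(b',\Omega))\le|\Omega^{-1/2}(b-b')|/2$. Second, if $\chi\sim\cn(0,\Lambda)$, then $|\chi|\le(\tr\Lambda)^{1/2}+t\|\Lambda\|^{1/2}$ with probability at least $1-e^{-t^2/2}$.

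\subsection{Proofs of Lemmas~\ref{lem:mult} and~\ref{lem:step}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
Put $y=x/K$ and $\lambda=\sqrt{L/K}$. On the square, $|y_1|,|y_2|\le4\lambda$. Also $1/K\le\lambda^2$, and $\lambda$ is small when $C_0$ is large. Direct calculation gives
\begin{align*}
\log(q/\varphi_K)&=\log(1+y_1+y_2^2-1/K),\\
\log(q_0/\varphi_K)&=\frac K{K-1}\Big(y_1-\frac{y_1^2}2-\frac1{2K}\Big)+\frac{Ky_2^2}{K+2}-\frac12\log\Big(1-\frac1K\Big)-\frac12\log\Big(1+\frac2K\Big).
\end{align*}
Both expressions equal $y_1-y_1^2/2+y_2^2-1/K+O(\lambda^3)$, with an absolute implied constant. Since $\lambda^3=\theta/\sqrt{C_0}$, for large $C_0$ we get $q\ge e^{-\theta}q_0>(1-\theta)q_0$ on the square.

The function $w=q-(1-\theta)q_0$ integrates to $\theta$ over $\real^2$. Hence $\|w-\theta f\|_{L^1}$ is at most twice the integral of $|w|\le|q|+q_0$ outside the square. Gaussian tail bounds make this at most $Ce^{-5L}$.
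\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The vector $T^\circ$ is the adjusted sum \eqref{eq:T} for the \emph{degenerate inputs} $U_i^\circ=\E U_i$, $G_i^\circ=\mu_i$, $\Lambda_i^\circ=0$, $z_i^\circ=0$. For these inputs $D_i^\circ=\upsilon_ie_i^{\otimes2}$. Let $T^{(j)}$ use the actual inputs for $i\le j$ and the degenerate ones for $i>j$, so that $T^{(0)}=T^\circ$ and $T^{(n)}=T$. We bound $\TV(T^{(j)},T^{(j-1)})$.

\emph{Step 1: the other indices leave a positive covariance.}
Put
\[
\Gamma=\Omega-\sum_{i<j}D_i-\sum_{i>j}D_i^\circ,\qquad Q_i=\E\Delta_i^{\otimes2}=C_i+e_i^{\otimes2}+\Lambda_i .
\]
The multipliers satisfy $\E\upsilon\le1+\eta$, $\E\upsilon'\le-2+2\eta$ and $\E\upsilon^2+\E\upsilon'^2\le5+2\eta K$. Since $\eta K\ge10$ and $\Lambda_i\preceq Q_i$,
\begin{align*}
\E D_i&\preceq\Lambda_i+(1+\eta)Q_i+(2\eta-2)\Lambda_i\preceq C_i+e_i^{\otimes2}+3\eta Q_i,\\
\E(D_i-\E D_i)^2&\preceq\E(D_i-\Lambda_i)^2\preceq2\rho^2(5+2\eta K)Q_i\preceq5\eta K\rho^2Q_i,
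\end{align*}
and $\|D_i-\E D_i\|\le3K\rho^2$. The three final bounds also hold for $D_i^\circ$. By (i) and (ii), $\E\Gamma\succeq3\eta aI$. Applying \eqref{eq:bern} with $t=\eta a$ and then (iii),
\[
\Pr\{\Gamma\not\succeq2\eta aI\}\le p\exp\{-\eta a/(12K\rho^2)\}\le pe^{-5L}.
\]

\emph{Step 2: replacement of index $j$.}
Condition on the inputs and multipliers of all other indices, with $\Gamma\succeq2\eta aI$. Their summands shift $T^{(j)}$ and $T^{(j-1)}$ equally, so we ignore them and drop the subscript $j$. By (iii), $\Gamma-\Lambda\succeq2K\rho^2I$.

Given $(U,G,z)$, let $\varphi$ be the density of $\cn(G,\Gamma-\Lambda)$. Let $H$ be the signed measure with density
\[
\{1-\Delta^\top\nabla+(z^\top\nabla)^2\}\varphi .
\]
Its Fourier transform is the integrand of \eqref{eq:key} multiplied by $\exp(-\xi^\top\Gamma\xi/2)$. By \eqref{eq:key} and Fubini's theorem, $\E H$ depends only on $(\mu,e,\Gamma)$. It is therefore the same for the actual and the degenerate inputs. It remains to compare $H$ with the conditional law $P$ of the adjusted sum given $(U,G,z)$.

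Suppose $|\Delta|\le\rho$. Then $\Gamma'=\Gamma-\Lambda-K(\Delta^{\otimes2}+z^{\otimes2})\succeq0$, and
\[
\Gamma-D=\Gamma'+(K-\upsilon)\Delta^{\otimes2}+(K-\upsilon')z^{\otimes2}\succeq0 .
\]
Let $\Pi$ denote the image of a measure under $x\mapsto x_1\Delta+x_2z$. By \eqref{eq:mix}, and by comparing Fourier transforms,
\[
P=\cn(G,\Gamma')*\Pi\{(1-\theta)q_0+\theta f\},\qquad H=\cn(G,\Gamma')*\Pi q .
\]
Lemma~\ref{lem:mult} gives $\TV(P,H)\le Ce^{-5L}$.

Suppose instead $|\Delta|>\rho$. The lower bound on $\Gamma-\Lambda$ gives $\|\Delta^\top\nabla\varphi\|_{L^1}\le|\Delta|/\rho$ and $\|(z^\top\nabla)^2\varphi\|_{L^1}\le1$. So $\TV(P,H)\le2+|\Delta|/\rho\le3|\Delta|/\rho$. This case does not occur for the degenerate inputs.

Taking expectations and including the exceptional event of Step~1,
\[
\TV(T^{(j)},T^{(j-1)})\le(p+2C)e^{-5L}+3\,\E\big[(|\Delta_j|/\rho)\mathbf 1\{|\Delta_j|>\rho\}\big].
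\]
Summing over $j$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Since $p=\sum_i\tr A_i\le Nh$, condition \eqref{eq:lev} implies that $p\le N$ and that $N$ exceeds a large absolute constant. Also $\alpha\ge\epsilon/(80L)$.

\emph{The folds.} Assign each index independently to each of $\ci_0,\dots,\ci_J$ with probability $\alpha$, and otherwise to $\ci_{J+1}$. By \eqref{eq:bern}, for $k\le J$,
\[
\Pr\{\|A_{(k)}-\alpha I\|>\alpha/2\}\le2pe^{-\alpha/(10h)}\le2pe^{-5L}.
\]
So a partition satisfying \eqref{eq:folds} exists. Fix one. Then $\|I-A_{(J+1)}\|\le2\alpha(J+1)=\epsilon/8$.

\emph{The initial estimate.} The estimator $A_{(0)}^{-1}\sum_{\ci_0}U_i$ is unbiased, with covariance at most $(2/\alpha)I$. Hence
\[
\TV\big(T_0,\cn(\beta,\sigma_0^2I)\big)\le\sqrt{2p/\alpha}\,/\sigma_0\le\sqrt{p2^{-J}}\le\sqrt Ne^{-L}.
\]

\emph{The rounds.} Each round applies a Markov kernel to the previous output and an independent fold. Total variation errors therefore add, and we may analyze round $k$ as if $T_{k-1}\sim\cn(\beta,\sigma_{k-1}^2I)$ exactly. Then \eqref{eq:G} gives $\mu_i=A_i\beta$, $e_i=0$ and $\Lambda_i=s^2A_i$, with $s\ge1$. We check the conditions of Lemma~\ref{lem:step}.

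For $k\le J$, condition (i) holds with $a=4\alpha s^2=16\alpha^2\sigma_k^2$. Because $\sigma_k^2\ge4/\alpha$,
\[
\sum_{\ci_k}C_i\preceq A_{(k)}\preceq(2/\alpha)A_{(k)}^2\preceq\Omega/2,\qquad
\Omega/2\succeq(\sigma_k^2\alpha^2/8)I=6\eta aI .
\]
This gives (ii).

For $k=J+1$, condition (i) holds with $a=2s^2=8/\alpha$. Since $\|\Sigma+\epsilon I\|\le2$, we have $\|\Omega-(\Sigma+\epsilon I)\|\le\epsilon/2$. So $\Omega\succeq\Sigma+(\epsilon/2)I=\Sigma+6\eta aI$, which gives (ii).

The first inequality in (iii) holds because $\tr\Lambda_i\le s^2h$. The second holds if $h(B^2+L)L^4\le c'\eta^3a/s^2$ for a small absolute $c'$. The quantity $\eta^3a/s^2$ is a constant multiple of $\alpha$ for $k\le J$, and of $(\epsilon\alpha)^3$ for $k=J+1$. Both cases follow from \eqref{eq:lev}.

Finally we bound the truncation term. Write $\Delta_i=\Delta_{i1}-\Delta_{i2}$, where $\Delta_{i1}=U_i-A_i\beta$ and $\Delta_{i2}=G_i-A_i\beta$. Then
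\[
\frac{|\Delta_i|}\rho\mathbf 1\{|\Delta_i|>\rho\}\le\sum_{l=1}^2\frac{|\Delta_{il}|}{\rho/2}\mathbf 1\{|\Delta_{il}|>\rho/2\}.
\]
Since $\rho/2\ge B\sqrt h$, the expectations for $l=1$ sum to at most $t(B)$ over all folds. Since $\rho/2\ge6s\sqrt{hL}$, Gaussian concentration and Cauchy--Schwarz bound each expectation for $l=2$ by $e^{-5L}$.

Lemma~\ref{lem:step} now shows that $A_{(k)}^{-1}T$ is close to $\cn(\beta,A_{(k)}^{-1}\Omega A_{(k)}^{-1})$. This law is $\cn(\beta,\sigma_k^2I)$ for $k\le J$ and $\cn(\beta,\Sigma+\epsilon I)$ for $k=J+1$. The total error is at most
\[
\sqrt Ne^{-L}+CN^2e^{-5L}+3t(B)\le\delta+3t(B).\tag*{$\square$}
\]

\subsection{Proofs of Corollaries~\ref{cor:all} and~\ref{cor:mean}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Put $\epsilon'=\epsilon/3$, and first add independent $\cn(0,\epsilon'V_i)$ noise to each $Y_i$. Now replace $m$ by its closest element of $\mathcal L$, keeping the error laws. This changes the law of the noisy data by at most $\mathrm{dist}(m)/(2\sqrt{\epsilon'})$ and the target law by at most $\mathrm{dist}(m)/2$. So we may assume $m\in\mathcal L$.

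Divide the noisy outcomes by $\{(1+\epsilon')V_i\}^{1/2}$. They then have means $u_i^\top\beta$ for some $\beta$, and variances at most one. Multiplying by $u_i$ gives Assumption~\ref{as:linear} with $\Sigma=I$. By \eqref{eq:errors}, $t(B)\le\delta/6$ for $B=C\kappa L$. Theorem~\ref{thm:linear}, with $\epsilon'$ and $\delta/2$, gives an estimator within $\delta$ of $\cn(\beta,(1+\epsilon')I)$.

Apply \eqref{eq:clone} with the matrix whose rows are $u_i^\top$, and undo the scaling. The result is within $\delta$ of independent normals with means $m(R_i)$ and variances $(1+\epsilon')^2V_i\le(1+\epsilon)V_i$. Adding Gaussian noise makes the variances equal to $(1+\epsilon)V_i$.

The upper risk bound follows by applying Gaussian procedures to $\tilde Y$. The lower bound holds because $\cn(0,1)$ satisfies \eqref{eq:errors}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Put $\epsilon'=\epsilon/10$. Let $\Sigma_0$ be the average of $(F_{2j}-F_{2j-1})^{\otimes2}/2$ over $\lfloor\epsilon'N/2\rfloor$ pairs. By \eqref{eq:bern}, with probability at least $1-\delta$,
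\[
(1-\epsilon')\Sigma_F\preceq\Sigma_0\preceq(1+\epsilon')\Sigma_F .
\]
Condition on such a $\Sigma_0$ and put $\Sigma_1=\Sigma_0/(1-\epsilon')$. For the remaining $n\ge(1-\epsilon')N$ observations set $U_i=\Sigma_1^{-1/2}F_i/\sqrt n$ and $A_i=I/n$. Assumption~\ref{as:linear} holds with $\beta=\sqrt n\,\Sigma_1^{-1/2}\mu$, $h=p/n$ and $\Sigma=I$, and $t(B)=0$.

Apply Theorem~\ref{thm:linear} with $\epsilon'$. Take $\tilde\mu=\Sigma_1^{1/2}\tilde\beta/\sqrt n$ and $\hat\Sigma=(1+\epsilon')(N/n)\Sigma_1$. The upper bound on $\hat\Sigma$ follows from $\{(1+\epsilon')/(1-\epsilon')\}^2\le1+\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:link}}\label{app:link}

In this proof, $C_1,\dots,C_5$ and the constants implied by $\lesssim$ and $\asymp$ depend only on $\kappa$. After fixing them we choose $c_1$ small, and then $c$ small. A \emph{negligible} event has probability $\lesssim N^2e^{-5L}$. Set
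\[
J=\lceil3L\rceil,\quad\alpha=c_1\epsilon/J,\quad n=\lfloor\alpha N\rfloor,\quad
d=c(\epsilon/L)^2,\quad d_k=2^{-k}d,\quad \pi=\alpha^3,\quad\eta=\alpha^2 .
\]
For small $c$, the hypotheses imply
\begin{equation}\label{eq:small}
d^2L\le\pi,\qquad e^{-4L}\le d_J\le e^{-2L},\qquad
\frac{pL^7}{\alpha^6n}\ \text{is as small as we wish}.
\end{equation}
Take $J$ folds of size $n$, and let fold $J+1$ contain the remaining observations. Write $n_k$ for the size of fold $k$.

\emph{Step 1: linearization.}
We estimate $\gamma=\beta-b_0$, which has $|\gamma|\le d$. Put $t_i=\psi_i^\top b_0$, $V_i=V(R_i,t_i)$, and
\[
x_i=\frac{g'(t_i)\psi_i}{\sqrt{V_i}},\qquad
Y_i^\circ=\frac{Y_i-g(t_i)}{\sqrt{V_i}},\qquad
r_i(u)=\frac{g(t_i+u)-g(t_i)-g'(t_i)u}{\sqrt{V_i}} .
\]
Then $\E[Y_i^\circ\mid R_i]=x_i^\top\gamma+r_i(\psi_i^\top\gamma)$ and $\cj(b_0)=\sum_ix_i^{\otimes2}$. Assumption~\ref{as:link}(b) gives $|g'|,|g''|\lesssim1$, so $|r_i'(u)|\lesssim|u|$.

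The sample second moment matrix of $n'\ge p+L$ i.i.d.\ sub-Gaussian vectors is within $O(\sqrt{(p+L)/n'})$ of its mean in operator norm, with probability at least $1-2e^{-5L}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Combined with union bounds, this shows that outside a negligible event fold $k$ satisfies
\begin{equation}\label{eq:design}
|\psi_i|^2\lesssim pL,\qquad|\psi_i^\top\gamma|\lesssim d\sqrt L,\qquad\sum_{\text{fold }k}\psi_i^{\otimes2}\asymp n_kI .
\end{equation}
On this event $g'(t_i)\asymp1$, so $A_{(k)}:=\sum_{\text{fold }k}x_i^{\otimes2}\asymp n_kI$. Also $\mathrm{Var}(Y_i^\circ\mid R_i)\le1+O(d\sqrt L)$. The weights in $\cj(b_0)$ and $\cj(\beta)$ differ by factors $1+O(d\sqrt L)$. The same concentration result, applied to $\cj(\beta)$, proves the last claim of the theorem.

\emph{Step 2: estimating the remainder.}
For $v\le(5\kappa L)^{-2}$, define
\[
\tilde r_i(u)=V_i^{-1/2}\,\mathrm{Re}\int_{0<|w|\le5\kappa L}e^{\im t_iw}\,\frac{e^{\im wu+vw^2/2}-1-\im wu}{\im w}\,\nu(dw).
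\]
The same formula with $v=0$ and no upper cutoff gives $r_i(u)$. The numerator has modulus at most $w^2(v+u^2)$. If $G'\sim\cn(u,v)$, then $\E e^{\im wG'+vw^2/2}=e^{\im wu}$. Therefore
\begin{equation}\label{eq:deconv}
|\tilde r_i(u)|\lesssim v+u^2,\qquad|\E\tilde r_i(G')-r_i(u)|\lesssim|u|e^{-5L}.
\end{equation}

\emph{Step 3: the induction.}
Put $\sigma^2=C_1/n$, with $C_1\ge1$ so large that $2A_{(k)}^{-1}\preceq\sigma^2I$ under \eqref{eq:design}. For $k=0,\dots,J$ we construct $T_k$ from the first $k$ folds with the following property. The joint law of $T_k$ and the covariates is within total variation distance $O(kN^2e^{-5L})$ of a law under which
\begin{equation}\label{eq:inv}
T_k=\gamma_k+\sigma\chi,\qquad|\gamma_k-\gamma|\le d_k .
\end{equation}
Here $\gamma_k$ is an unobserved random vector, $\chi\sim\cn(0,I)$ is independent of $\gamma_k$ and the covariates, and the later folds are independent of all these variables and the earlier covariates. We start with $\gamma_0=0$ and $T_0=\sigma\chi$.

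Consider round $k\le J+1$, assuming that \eqref{eq:inv} holds exactly for $k-1$. From now on, $i$ ranges over fold $k$, and $A=A_{(k)}$ and $b=\gamma_{k-1}$. Since $b$ is independent of this fold, $|\psi_i^\top(b-\gamma)|\lesssim d_{k-1}\sqrt L$ for all $i$ outside a negligible event. Condition on $b$ and on covariates satisfying this bound and \eqref{eq:design}.

Put $s^2=C_2n_k\sigma^2$ and $v=s^2\pi$. Then $1\le s^2\asymp n_k/n\lesssim1/\alpha$, so $v\lesssim\alpha^2$ meets the condition of Step~2. Draw independent Bernoulli$(\pi)$ variables $\iota_i$. By \eqref{eq:bern} and \eqref{eq:small}, for large $C_2$ and outside a negligible event,
\[
A/s^2+\sum_i\iota_i\psi_i^{\otimes2}/v\preceq\sigma^{-2}I .
\]
We can then apply \eqref{eq:clone} to $T_{k-1}$, where $M$ has rows $\sigma x_i^\top/s$ for all $i$ and $\sigma\psi_i^\top/\sqrt v$ for those with $\iota_i=1$. After rescaling, this gives independent variables
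\[
G_i''\sim\cn(x_i^\top b,s^2),\qquad G_i'\sim\cn(\psi_i^\top b,v)\quad(\text{when }\iota_i=1).
\]
At a negligible cost in total variation, we may suppose that these variables are generated for every value of $(\iota_i)_i$. They are then independent across $i$. Define the working response
\[
Y_i'=Y_i^\circ-\iota_i\,\tilde r_i(G_i')/\pi .
\]
By \eqref{eq:deconv} and $d^2L\le v$, the subtracted term has second moment $\lesssim v^2/\pi=s^4\pi\lesssim\alpha$. Put
\[
f_i=\E Y_i'-x_i^\top\gamma,\qquad \bar e_i=\E Y_i'-x_i^\top b .
\]
We have $f_i=r_i(\psi_i^\top\gamma)-\E\tilde r_i(G_i')$. The bound on $r_i'$, together with \eqref{eq:small} and \eqref{eq:deconv}, gives
\begin{equation}\label{eq:bias}
|f_i|\lesssim dL\,d_{k-1},\qquad|\bar e_i|\le C_3\sqrt L\,d_{k-1}.
\end{equation}

\emph{Step 4: the adjusted sum.}
Form \eqref{eq:T} with $U_i=x_iY_i'$ and $G_i=x_iG_i''$, so that $\Lambda_i=s^2x_i^{\otimes2}$ and $e_i=\bar e_ix_i$. Use the parameters
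\[
\Omega=(1+\epsilon/4+\lambda)A,\qquad\lambda=C_3^2KL\,d_{k-1}^2,\qquad\rho=C_4s^2\sqrt{pL^3}.
\]
For small $c_1$ and $c$,
\[
\sum_i(\cov(U_i)+e_i^{\otimes2})\preceq\{1+O(d\sqrt L+\alpha)\}A\preceq(1+\epsilon/8)A .
\]
So condition (i) of Lemma~\ref{lem:step} holds with $a=C_5s^2n_k\asymp s^4n$. Condition (ii) holds because $\eta a\lesssim\alpha n_k\le c_1\epsilon n_k$. The first inequality in (iii) follows from \eqref{eq:design} and \eqref{eq:bias}. The second follows from \eqref{eq:small}, because
\[
\frac{KL\rho^2}{\eta a}\asymp\frac{pL^7}{\alpha^6n}.
\]
By Assumption~\ref{as:link}(c) and \eqref{eq:deconv}, the variable $(Y_i'-G_i'')/s^2$ has sub-exponential norm $\lesssim1$. For large $C_4$, each truncation term in Lemma~\ref{lem:step} is thus at most $e^{-5L}$. We may therefore replace $T$ by $T^\circ$ at a negligible cost.

By \eqref{eq:bias}, $0\preceq\sum_i\upsilon_ie_i^{\otimes2}\preceq\lambda A$. Splitting the Gaussian term of $T^\circ$ into two conditionally independent parts gives, in law,
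\begin{equation}\label{eq:next}
A^{-1}T^\circ=\gamma_k+\cn\big(0,(1+\epsilon/4)A^{-1}\big),\qquad
\gamma_k=\gamma+A^{-1}\sum_ix_i\{f_i+(\omega_i-1)\bar e_i\}+\zeta .
\end{equation}
Given the multipliers, $\zeta$ is centered Gaussian with covariance at most $\lambda A^{-1}$. The first Gaussian term in \eqref{eq:next} is independent of $\gamma_k$ given the covariates.

\emph{Step 5: contraction.}
For any numbers $w_i$,
\[
\Big|A^{-1}\sum_ix_iw_i\Big|^2\le\|A^{-1}\|\sum_iw_i^2\lesssim\frac1{n_k}\sum_iw_i^2 .
\]
By \eqref{eq:small}, $\theta n_k$ exceeds a large multiple of $L$. Outside a negligible event, then, at most $2\theta n_k$ of the $\omega_i$ differ from one. Each differs by $O(\sqrt{KL})$. Using $\theta K=\alpha^2$, \eqref{eq:bias}, and Gaussian concentration for $\zeta$, we find that outside a negligible event
\[
|\gamma_k-\gamma|\lesssim\Big(dL+\alpha L+\sqrt{KL^2p/n}\Big)d_{k-1}.
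\]
The three coefficients are arbitrarily small for small $c_1$ and $c$, so $|\gamma_k-\gamma|\le d_k$. On the exceptional events we redefine $\gamma_k=\gamma$.

For $k\le J$, let $T_k$ be $A^{-1}T$ plus independent Gaussian noise with covariance $\sigma^2I-(1+\epsilon/4)A^{-1}$. This establishes \eqref{eq:inv} for $k$.

For $k=J+1$, note that $\cj(b_0)\preceq\{1+O(J\alpha)\}A$ and $J\alpha=c_1\epsilon$. Hence $(1+\epsilon)\cj(b_0)^{-1}-(1+\epsilon/4)A^{-1}$ is positive semidefinite. Let $\tilde\beta$ be $b_0+A^{-1}T$ plus independent Gaussian noise with this covariance. By \eqref{eq:next}, its conditional law is close to that of
\[
b_0+\gamma_{J+1}+\cn\big(0,(1+\epsilon)\cj(b_0)^{-1}\big).
\]
Replacing $\gamma_{J+1}$ by $\gamma$ costs $O(\sqrt Nd_J)$ in total variation. Averaged over the covariates, the total error is $\lesssim JN^2e^{-5L}+\sqrt Ne^{-2L}$. This is at most $\delta$ for small $c$, because $N\ge1/c$. \qed

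\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference} 113.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.

Brown, L. D., Cai, T. T. and Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. \emph{Ann. Statist.} 36.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. \emph{Math. Methods Statist.} 11.

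Green, E. J. and Strawderman, W. E. (1991). A James--Stein type estimator for combining unbiased and possibly biased estimators. \emph{J. Amer. Statist. Assoc.} 86.

Guo, W., Wang, S., Ding, P., Wang, Y. and Jordan, M. I. (2022). Multi-source causal inference using control variates under outcome selection bias. \emph{Trans. Mach. Learn. Res.}

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1.

Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

Kallus, N., Puli, A. M. and Shalit, U. (2018). Removing hidden confounding by experimental grounding. \emph{NeurIPS}.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.} 50.

Li, H. H. (2024). Efficient estimation and data fusion under general semiparametric restrictions on outcome mean functions. arXiv:2406.06941.

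Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \emph{Ann. Statist.} 21.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110.

Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

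Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.

Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Ann. Statist.} 14.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170.

}
\end{document}
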